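# Sharp RMS of Leave-One-Out Error Estimation for Linear Discriminant Analysis, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the leading term of the root-mean-square (RMS) error of leave-one-out for linear discriminant analysis in the Gaussian model, with known or estimated covariance matrix. The remainder bound is nonasymptotic. It is uniform in the Mahalanobis distance and assumes no limiting ratio between the dimension $p$ and the total sample size $n$. For balanced classes and $3\le p<n/2$, the worst-case squared RMS is asymptotic to $\frac1n\big(\frac14+\frac1{2\pi}\frac{p-1}{p-2}\big)$. Both ends of this range are sharp. For $p=2$ and $p=1$ the orders are $(\log n)/n$ and $n^{-1/2}$, with explicit constants. With estimated covariance and $p/n$ above $1/2$, identical classes cease to be the worst case, and the worst-case squared RMS behaves like $1/(2\pi e(n-p))$ when $p/n\to1$ and $n-p\to\infty$. In the double asymptotic regime we also obtain the terms of order $1/n$ in all variances and covariances of the actual, resubstitution and leave-one-out errors.

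**Index Terms**

Linear discriminant analysis, Error estimation, Leave-one-out, Resubstitution, RMS, Double asymptotics, Unknown covariance matrix

## I. INTRODUCTION

Linear discriminant analysis (LDA), which goes back to Fisher [1] and Anderson [2], remains a standard classification rule when observations are scarce. Its error must then be estimated from the training data. The accuracy of the estimate is measured by its root-mean-square (RMS) deviation from the actual error of the designed classifier.

Zollanvari, Braga-Neto and Dougherty [3] studied this problem for two Gaussian classes with a known common covariance matrix. They fixed the Mahalanobis distance, let the dimension grow in proportion to the sample size, and found the limits of the first, second and cross moments of the actual, resubstitution and leave-one-out errors. Their theorems show that all the variances, and the RMS of leave-one-out, tend to zero. They give no rate, so the sample size calculations in [3] rest on approximations whose relative error is not controlled. The case of an estimated covariance matrix is left open there.

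Here we strengthen these theorems in three ways. We determine the leading terms of the vanishing quantities, we allow the covariance matrix to be estimated, and, for leave-one-out, we remove the assumptions of a limiting ratio and a fixed Mahalanobis distance. One formula covers $3\le p\le n-4$ with estimated covariance, and every $p\ge3$ with known covariance.

Uniformity matters for experimental design. A sample size must be chosen before the separation of the classes is known, so the RMS has to be maximized over that separation, and a pointwise limit does not justify this step. We carry out the maximization. The answer changes form between $p=2$ and $p=3$ and, with estimated covariance, at $p=n/2$.

Section II defines the classifier and the estimators, and Section III sets out the performance criteria and notation. Section IV reviews earlier work and states the second-order results, of which Theorem 1 is the main one. Section V treats worst-case RMS and sample size, and Section VI concludes. All proofs are in the appendices.

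## II. THE DISCRIMINANT AND ITS ERROR ESTIMATORS

The sample consists of $n=n_0+n_1$ independent points of $\mathbb R^p$, of which $n_i\ge2$ come from $\Pi_i=N(\mu_i,\Sigma)$. The sample means are $\bar{\mathbf x}_0,\bar{\mathbf x}_1$, and $\delta^2=(\mu_0-\mu_1)^\top\Sigma^{-1}(\mu_0-\mu_1)$. LDA assigns $\mathbf x$ to $\Pi_0$ exactly when

$$W(\mathbf x)=\Big(\mathbf x-\frac{\bar{\mathbf x}_0+\bar{\mathbf x}_1}{2}\Big)^{\top}\hat\Sigma^{-1}(\bar{\mathbf x}_0-\bar{\mathbf x}_1)>0. \tag{1}$$

To treat known and estimated covariance together, take an integer $\nu\ge n-2$ and set $\hat\Sigma=\mathbf S/\nu$. Here $\mathbf S$ is the within-class scatter matrix plus an independent Wishart matrix with scale $\Sigma$ and $\nu-n+2$ degrees of freedom. The two cases of interest are:

- $\nu=n-2$, ordinary LDA with the pooled sample covariance matrix;
- $\nu=\infty$, meaning $\hat\Sigma=\Sigma$, which is the model of [3].

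Let $\epsilon_i$ be the probability, given the classifier, of misclassifying a new point from $\Pi_i$. The resubstitution rate $\hat\epsilon_i^r$ is the fraction of the training points from $\Pi_i$ misclassified by (1). The leave-one-out rate $\hat\epsilon_i^l$ is the corresponding fraction when each point is classified after its removal from both the means and the scatter matrix. We assume $p\le\nu-1$, so that all the inverses exist.

With prior probabilities $\alpha_0,\alpha_1$, put $\epsilon=\sum_i\alpha_i\epsilon_i$, $\hat\epsilon^r=\sum_i\alpha_i\hat\epsilon^r_i$ and $\hat\epsilon^l=\sum_i\alpha_i\hat\epsilon^l_i$. The last two are the usual error-counting estimators when $\alpha_i=n_i/n$. Our moment results concern the class-specific rates, so other weights can be substituted.

## III. PERFORMANCE CRITERIA AND NOTATION

For an estimator $\hat\epsilon$,

$$\mathrm{RMS}[\hat\epsilon]^2=\mathrm{Bias}[\hat\epsilon]^2+\mathrm{Var}(\hat\epsilon-\epsilon)=\sum_{i,j}\alpha_i\alpha_jE[(\hat\epsilon_i-\epsilon_i)(\hat\epsilon_j-\epsilon_j)]. \tag{2}$$

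Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Set

$$\begin{gathered}
\eta=\frac1{n_0}+\frac1{n_1},\qquad \theta_i=\frac1{n_i\eta},\qquad \lambda_i=\frac{p-1}{n_i},\qquad \lambda=\lambda_0+\lambda_1,\\
D=\delta^2+\lambda,\qquad m=\nu-p+1,\qquad \gamma=\frac{m-1}{\nu-1}.
\end{gathered} \tag{3}$$

For $p\ge3$, also set

$$a_i=\sqrt{\frac\gamma D}\Big(\frac D2-\lambda_i\Big),\qquad
\zeta_i=\frac{\lambda_i\sqrt{\gamma/D}}{2(n_i-1)},\qquad
J=E\Big[\frac{p-1}{\chi^2_p(\delta^2/\eta)}\Big], \tag{4}$$

where $\chi_p^2(\cdot)$ is a noncentral chi-square variable. The number $J$ decreases in $\delta$ and equals $(p-1)/(p-2)$ at $\delta=0$. Lemma 4 below shows that $J=\lambda/D+O(p^{-1/2})$.

For $\nu=\infty$, expressions are read as limits, so that $\gamma=1$ and $1/\nu=1/m=0$. Unless stated otherwise, **the constants in $O(\cdot)$ and $\lesssim$ depend only on a positive lower bound for $\min(n_0,n_1)/n$.**

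## IV. SECOND-ORDER ANALYSIS

### A. Previous Work

The approximation $E[\epsilon_i]\approx\Phi(-a_i)$ is due, in asymptotically equivalent forms, to Raudys and Deev; see [4]. Finite-sample joint distributions of actual and estimated errors were studied in [5], and exact univariate second moments in [6]. Double asymptotic analyses of other estimators appear in [7], [8]. Watanabe *et al.* [9] found the limiting distribution of the actual error of the Euclidean distance rule. Nakagawa [10] studied the asymptotic properties and bias correction of cross-validated misclassification probabilities when dimension and sample size are both large.

The closest work is [3]. Besides the limit theorems, it offers bivariate Gaussian approximations to the second moments, with error proved to be $o(1)$. This does not determine the terms of order $1/n$. For example, with balanced classes and $\delta=0$ one has $\epsilon\equiv1/2$, while [3, eqs. (50), (51)] assign $\epsilon$ a variance asymptotic to $1/(4\pi n)$ in the limit $\delta\to0$.

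Recent results on cross-validation concern other learning rules in the proportional regime. Zou, Rahnama Rad and Maleki [11] bound the deviation variance by $1/n$, up to logarithms, for smooth strongly convex procedures. Pintelas [12] obtains exact variance formulas in linear regression, and Park and Lee [13] treat logistic regression. To our knowledge, no earlier result gives the leading term of the RMS for LDA uniformly in the dimension, or its worst-case value.

Our proof conditions on the means and the scatter matrix. The training points then form a randomly rotated configuration on a sphere, and spherical harmonics give the covariances of the error indicators. No smoothness of the loss or stability of the classifier is needed. The ingredients are known: the deletion formula of Lachenbruch and Mickey [14], Wishart representations of the kind found by Bowker [15] and by Reed, Mallett and Brennan [16], the Funk–Hecke formula [17], and Stein's identities [18], [19].

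### B. Leave-one-out Error Estimator

The scale of the problem is

$$\omega=\frac1n+\frac p{n^3}+\min\Big(\frac{\delta^2}{\nu},\frac1m\Big). \tag{5}$$

*Theorem 1:* Let $n-2\le\nu\le\infty$, $3\le p\le\nu-2$ and $\delta\ge0$. For $i,j\in\{0,1\}$,

$$E[(\hat\epsilon^l_i-\epsilon_i)(\hat\epsilon^l_j-\epsilon_j)]
=I_{\{i=j\}}\frac{\Phi(a_i)\Phi(-a_i)}{n_i}+\phi(a_i)\phi(a_j)Q_{ij}+O(\omega^{9/8}), \tag{6}$$

where

$$Q_{ij}=\gamma J\eta\,\theta_i\theta_j+\frac1\nu\Big(\frac D4\,\frac{m-1}{m-2}-a_ia_j\Big)+\zeta_i\zeta_j. \tag{7}$$

The explicit terms in (6) are $O(\omega)$. In particular,

$$\mathrm{RMS}[\hat\epsilon^l]^2=\sum_i\frac{\alpha_i^2}{n_i}\Phi(a_i)\Phi(-a_i)+\sum_{i,j}\alpha_i\alpha_j\phi(a_i)\phi(a_j)Q_{ij}+O(\omega^{9/8}). \tag{8}$$

*Proof:* See Appendix B. ∎

The first sum in (8) is the variance that an independent test sample would give. The three terms of (7) reflect estimation of the means, estimation of the covariance matrix, and the bias caused by deleting a point from one class.

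Under the hypotheses of [3], $\omega$ is of order $1/n$, and (8) identifies the limit of $n\,\mathrm{RMS}[\hat\epsilon^l]^2$. With estimated covariance and bounded $\delta$, the RMS is $O(n^{-1/2})$ throughout $3\le p\le n-4$, although $\hat\Sigma$ is nearly singular at the upper end. For instance, let $n_0=n_1$ and $\alpha_0=\alpha_1$, and fix $\delta$ and $m=n-p-1\ge3$. Then

$$n\,\mathrm{RMS}[\hat\epsilon^l]^2\to\frac14+\frac1{2\pi}\Big(1+\frac{\delta^2}4\Big)\frac{m-1}{m-2}. \tag{9}$$

### C. Actual Error, Resubstitution and Cross Moments

We now refine the remaining second-order limits of [3]. Let $\mathbf f_1,\dots,\mathbf f_6$ be the standard basis of $\mathbb R^6$, put $h_i=\frac12+\lambda_i/D$, and define

$$\mathbf g_1=\sqrt{\tfrac\eta D}\big(\delta\mathbf f_1+\sqrt{\lambda/2}\,\mathbf f_2\big),\quad
\mathbf g_2=\sqrt{\tfrac\eta D}\big(\delta\mathbf f_1+\sqrt{2\lambda}\,\mathbf f_2\big),\quad
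\mathbf g_3=\mathbf g_1-\sqrt{\tfrac D{2m}}\,\mathbf f_3. \tag{10}$$

Attach to each error rate $X$ a number $t_X$ and a vector $\mathbf w_X$:

| $X$ | $t_X$ | $\mathbf w_X$ |
|---|---|---|
| $\epsilon_i$ | $a_i$ | $\sqrt\gamma(h_i\mathbf g_1-\theta_i\mathbf g_2)+a_i\sqrt{\frac{1-\gamma}{2m}}\,\mathbf f_4-\theta_i\delta\sqrt{\frac{\eta(1-\gamma)}D}\,\mathbf f_5-\frac{(-1)^i}{\sqrt n}\mathbf f_6$ |
| $\hat\epsilon_i^r$ | $\frac12\sqrt{D/\gamma}$ | $\mathbf g_3/(2\sqrt\gamma)$ |
| $\hat\epsilon_i^l$ | $a_i$ | $\sqrt\gamma\,h_i\mathbf g_3$ |

Finally, let

$$\Psi_{ij}(s,t)=\frac{I_{\{i=j\}}}{n_i}\big[\Phi(-\max(s,t))-\Phi(-s)\Phi(-t)-\phi(s)\phi(t)\big]-\frac{st\,\phi(s)\phi(t)}{2\nu}. \tag{11}$$

*Theorem 2:* In the setting of Theorem 1, suppose that $\delta$, $p/n$, $n/p$ and $1/\gamma$ are at most $K$. For any $X,Y$ among the six error rates,

$$\begin{aligned}
E[X]&=\Phi(-t_X)+O(n^{-5/8}),\\
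\mathrm{Cov}(X,Y)&=\phi(t_X)\phi(t_Y)\,\mathbf w_X\cdot\mathbf w_Y+\Psi_{XY}+O(n^{-9/8}).
\end{aligned} \tag{12}$$

Here $\Psi_{XY}=\Psi_{ij}(t_X,t_Y)$ if $X$ and $Y$ are estimators for classes $i$ and $j$, and $\Psi_{XY}=0$ if either is an actual error. The constants may also depend on $K$.

*Proof:* See Appendix C. ∎

The variances and covariances shown to vanish in [3, eqs. (88), (89)] follow from (12) by bilinearity, up to an error $o(1/n)$.

## V. RMS BOUNDS

In this section $n_0=n_1=n/2$ and $\alpha_0=\alpha_1=1/2$. Define

$$\kappa(n,p)=\sup_{\mu_0,\mu_1,\Sigma}\mathrm{RMS}[\hat\epsilon^l].$$

By affine invariance this is a supremum over $\delta\ge0$.

### A. Worst-Case RMS

For $x\ge0$ and $0<y<1$, put

$$F(x,y)=\Phi(t)\Phi(-t)+\phi(t)^2\,\frac{y(1+x)^2}{x+y},\qquad t=x\sqrt{\frac{1-y}{x+y}}, \tag{13}$$

and let $F^*(y)=\sup_{x\ge0}F(x,y)$. With estimated covariance, fixed $\delta$ and $p/n\to y$, formula (8) becomes $n\,\mathrm{RMS}[\hat\epsilon^l]^2\to F(\delta^2/4,y)$.

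*Theorem 3:*

(a) With known covariance, for every $p\ge3$,

$$\kappa(n,p)^2=\frac1n\Big[\frac14+\frac1{2\pi}\Big(\frac{p-1}{p-2}+\frac p{n^2}\Big)\Big]+O\Big(\Big(\frac1n+\frac p{n^3}\Big)^{9/8}\Big). \tag{14}$$

(b) With estimated covariance, as $n\to\infty$, uniformly over $3\le p<n/2$,

$$n\,\kappa(n,p)^2=\frac14+\frac1{2\pi}\,\frac{p-1}{p-2}+o(1). \tag{15}$$

(c) With estimated covariance, if $p\to\infty$ and $n-p\to\infty$, then

$$n\,\kappa(n,p)^2\sim F^*\Big(\frac{p-1}{n-3}\Big). \tag{16}$$

Moreover, $F^*(y)=F(0,y)=\frac14+\frac1{2\pi}$ if and only if $y\le\frac12$. If in addition $p/n\to1$, then $\kappa(n,p)^2\sim1/(2\pi e(n-p))$.

*Proof:* See Appendix D. ∎

The approximate bounds in [3, Sec. VII] are evaluated at $\delta\to0$. For leave-one-out with known covariance and $3\le p=o(n^3)$, Theorem 3 justifies this choice to leading order. With estimated covariance, the choice underestimates the worst case once the limiting ratio $p/n$ exceeds $1/2$.

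### B. Exceptional Dimensions

Neither restriction on $p$ in Theorem 1 can be dropped.

*Theorem 4:* With known or estimated covariance, as $n\to\infty$,

$$\kappa(n,1)^2\sim\frac{2-\sqrt2}{2\pi\sqrt n},\qquad \kappa(n,2)^2\sim\frac{\log n}{4\pi n}. \tag{17}$$

Both values are attained asymptotically at $\delta=0$. With estimated covariance, $p=n-3$ and $\delta=0$, one also has $\mathrm{RMS}[\hat\epsilon^l]^2\sim(\log n)/(4\pi n)$.

*Proof:* See Appendix E. ∎

Thus in one dimension the worst-case RMS has order $n^{-1/4}$, even for Gaussian classes. The same order is known for histogram and majority rules [20, Ch. 24], [21]. The cause is similar: when the sample means nearly tie, deleting one point can reverse the classifier.

### C. Sample Size Calculation

By (15), a worst-case RMS of $\kappa$ requires, to leading order, a total sample size of

$$n=\kappa^{-2}\Big(\frac14+\frac1{2\pi}\frac{p-1}{p-2}\Big),\qquad 3\le p<n/2.$$

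Table I compares (15) with the Monte Carlo values for estimated covariance reported in [3, Table I]. The factor $(p-1)/(p-2)$ accounts for those values lying above their targets at $p=3$ and below them at $p=10$. For $p=3$ and target $0.05$, the formula asks for 114 points per class rather than 88.

**TABLE I.** Worst-case RMS of leave-one-out at the per-class sample sizes of [3].

| Target | $n/2$ ($p=3$) | Monte Carlo [3] | Eq. (15) | $n/2$ ($p=10$) | Monte Carlo [3] | Eq. (15) |
|---|---|---|---|---|---|---|
| 0.05 | 88 | 0.054 | 0.057 | 92 | 0.048 | 0.048 |
| 0.06 | 62 | 0.065 | 0.068 | 65 | 0.056 | 0.057 |
| 0.07 | 46 | 0.076 | 0.079 | 49 | 0.065 | 0.066 |
| 0.08 | 36 | 0.083 | 0.089 | 38 | 0.074 | 0.075 |
| 0.09 | 29 | 0.091 | 0.099 | 31 | 0.083 | 0.083 |
| 0.10 | 24 | 0.101 | 0.109 | 25 | 0.091 | 0.093 |

## VI. CONCLUSION

We have obtained the RMS of leave-one-out for Gaussian LDA, with known or estimated covariance, together with a remainder bound uniform in dimension and class separation. This yields sharp worst-case constants and identifies the dimensions in which the rate $n^{-1/2}$ fails.

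The constants in the remainders have not been computed, so the sample sizes above are leading-order values. Theorem 1 is informative only when $\omega$ is small. This excludes $p$ of order $n^3$ or more, and bounded $m$ combined with $\delta^2$ of order $\nu$ or more. These regimes and non-Gaussian classes remain to be treated.

## APPENDIX A: PRELIMINARY LEMMAS

By affine invariance take $\Sigma=\mathbf I$. We may assume that $n$ is large, since bounded $n$ is absorbed in the constants.

We may also assume $\nu<\infty$. Indeed, as $\nu\to\infty$ with the other parameters fixed, $\hat\Sigma$ and its deleted versions converge in probability to $\Sigma$. Ties have probability zero, so all moments of the error rates converge. Our estimates are uniform in $\nu$ and pass to the limit.

Write $\Delta=\mu_0-\mu_1$ and $\mathbf d=\bar{\mathbf x}_0-\bar{\mathbf x}_1=\Delta+\sqrt\eta\,\mathbf z$, where $\mathbf z\sim N(0,\mathbf I)$. Put

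$$R=|\mathbf d|,\qquad \mathbf e=\mathbf d/R,\qquad q=\mathbf d^\top\mathbf S^{-1}\mathbf d,\qquad c_i=\frac{n_i}{n_i-1},\qquad \beta_i=c_i-\frac1{c_i}=\frac1{n_i}+\frac1{n_i-1}.$$

Let $\mathcal F$ be the $\sigma$-field generated by $(\bar{\mathbf x}_0,\bar{\mathbf x}_1,\mathbf S)$. On the unit sphere of $\mathbb R^\nu$ define

$$T(\mathbf u)=\sqrt\nu\,\mathbf u(1),\qquad B(\mathbf u)=\frac{\mathbf u(2)^2+\dots+\mathbf u(p)^2}{1-\mathbf u(1)^2}.$$

Under the uniform law, $T$ and $B$ are independent, and $B\sim\mathrm{Beta}(\frac{p-1}2,\frac{m-1}2)$ has mean $1-\gamma$. For $p=1$, $B=0$.

*Lemma 1:* (a) One has $q=R^2/\chi^2$ and $\epsilon_i=\Phi(-b_i)$, where

$$b_i=\tfrac12\sqrt C\,R-\theta_i\sqrt\eta\,\big(\sqrt C\,\mathbf e\cdot\mathbf z+\sqrt{1-C}\,\mathbf v\cdot\mathbf z\big)-(-1)^iZ/\sqrt n. \tag{18}$$

Here $\chi^2\sim\chi^2_m$, $C\sim\mathrm{Beta}(\frac{m+1}2,\frac{p-1}2)$, $Z\sim N(0,1)$ and the pair $(\mathbf z,\mathbf v)$ are independent. Given $\mathbf z$, the vector $\mathbf v$ is uniform on the unit sphere of $\mathbf e^\perp$. For $p=1$, $C=1$ and the term in $\mathbf v$ is absent.

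(b) Given $\mathcal F$, the training points can be represented by a uniformly rotated system of unit vectors $\mathbf u_1,\dots,\mathbf u_n\in\mathbb R^\nu$. Distinct vectors have inner product $-1/(n_i-1)$ within class $i$ and $0$ between classes. Almost surely, point $k$ of class $i$ is a resubstitution error exactly when $T+\frac12\sqrt{c_i\nu q}\le0$ at $\mathbf u_k$. It is a leave-one-out error exactly when $T+A_i+H_iT^2\le0$ at $\mathbf u_k$, where

$$A_i=\frac{\sqrt{c_i\nu}}2\Big(\sqrt q\,(1-B)-\frac{\beta_iB}{\sqrt q}\Big),\qquad
H_i=\frac12\sqrt{\frac{c_i}\nu}\Big(\sqrt q\,B-\frac{\beta_i(1-B)}{\sqrt q}\Big). \tag{19}$$

*Proof:* (a) The matrix $\mathbf S$ is Wishart with $\nu$ degrees of freedom and is independent of the means. In an orthonormal basis starting with $\mathbf e$,

$$\mathbf S^{-1}\mathbf e=S_{11\cdot2}^{-1}\,(1,\,-\mathbf S_{22}^{-1}\mathbf S_{21}).$$

By the Wishart partition theorem [22, Sec. 3.2], the Schur complement $S_{11\cdot2}\sim\chi_m^2$ is independent of $(\mathbf S_{21},\mathbf S_{22})$, and $\mathbf S_{22}^{-1}\mathbf S_{21}$ is $N(0,\mathbf S_{22}^{-1})$ given $\mathbf S_{22}$. This last vector is spherically symmetric. Its squared length is distributed as a ratio $\chi^2_{p-1}/\chi^2_{m+1}$ of independent variables. Hence $q=R^2/\chi^2$, and the unit vector along $\mathbf S^{-1}\mathbf d$ is $\mathbf w=\sqrt C\,\mathbf e+\sqrt{1-C}\,\mathbf v$.

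Next, $\bar{\mathbf x}_i-\mu_i=\mathbf z'/\sqrt n+(-1)^i\theta_i\sqrt\eta\,\mathbf z$, where $\mathbf z'$ is standard normal and independent of $(\mathbf z,\mathbf S)$. Substitute this into $b_i=\mathbf w\cdot[\mathbf d/2-(-1)^i(\bar{\mathbf x}_i-\mu_i)]$ and set $Z=\mathbf w\cdot\mathbf z'$.

(b) Write $\mathbf S=\mathbf G^\top\mathbf G$, where $\mathbf G$ is a $\nu\times p$ standard Gaussian matrix whose first $n-2$ rows are orthonormal within-class contrasts. The residual $\mathbf r=\mathbf x_k-\bar{\mathbf x}_i$ equals $\mathbf G^\top\mathbf u_k^0/\sqrt{c_i}$, for fixed unit vectors $\mathbf u_k^0$ with the stated inner products.

The frame $\mathbf G\mathbf S^{-1/2}$ is uniform and independent of $\mathcal F$. Choose coordinates in $\mathbb R^p$ in which $\mathbf S^{-1/2}\mathbf d=(\sqrt q,0,\dots,0)$. Then $\sqrt{c_i}\,\mathbf S^{-1/2}\mathbf r$ consists of the first $p$ coordinates of $\mathbf O\mathbf u_k^0$, for a Haar orthogonal matrix $\mathbf O$ independent of $\mathcal F$. Set $\mathbf u_k=(-1)^i\mathbf O\mathbf u_k^0$.

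By symmetry consider class 0, and drop the index. With $\tau=\mathbf u_k(1)$,

$$s:=\mathbf r^\top\mathbf S^{-1}\mathbf d=\sqrt{q/c}\,\tau,\qquad h:=\mathbf r^\top\mathbf S^{-1}\mathbf r=[B+(1-B)\tau^2]/c.$$

Resubstitution errs when $s+q/2\le0$, as claimed.

After deletion, the scatter matrix is $\mathbf S-c\,\mathbf r\mathbf r^\top$, and the displacements of $\mathbf x_k$ from the two means are $c\mathbf r$ and $\mathbf r+\mathbf d$. By the Sherman–Morrison formula and $ch<1$, the deleted discriminant has the sign of

$$(1-ch)(h+2s+q)+c(h+s)^2-c^2h=q(1-B)-\beta B+2\sqrt{q/c}\,\tau+[qB-\beta(1-B)]\tau^2.$$

Multiplication by $\frac12\sqrt{c\nu/q}$ gives (19). ∎

We use three facts about $T$. Its density is $O(e^{-x^2/4})$ for $\nu\ge6$, it satisfies $ET^4\le3$, and its total variation distance from $N(0,1)$ is at most $8/(\nu-4)$ [23].

*Lemma 2:* For real $a,A,H$, put $t=(|A-a|+|H|)/(1+|a|)$ and $\mathcal E=\{T+A+HT^2\le0\}$. Then

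$$|\Phi(-A)-\Phi(-a)+\phi(a)(A-a)|\lesssim\min(t,t^2), \tag{20}$$

$$|P(\mathcal E)-\Phi(-a)+\phi(a)(A-a)|\lesssim\min(t,t^2)+\frac{|aH|}{(1+|a|)^2}+\frac1\nu, \tag{21}$$

$$P(\mathcal E\,\triangle\,\{T\le-a\})\lesssim t+1/\nu. \tag{22}$$

*Proof:* Since $\phi(a)|A-a|\lesssim t$, all three bounds are trivial for $t>1/4$. Let $t\le1/4$. Then $(1+|a|)^2|\phi'(x)|$ is bounded for $x$ between $a$ and $A$, and Taylor's formula gives (20).

By (20) and the total variation bound, it remains to show that $\mathcal E\triangle\{T\le-A\}$ has probability $O(t^2+|aH|/(1+|a|)^2)$. On this event, $|T+A|\le|H|T^2$. Discard $\{tT^2>1/4\}$, which has probability at most $48t^2$.

If $|a|>2$, then on the remaining event $|T+a|\le(1+|a|)/2$. Hence $|a|/4\le|T|\le2|a|$ and $|T+A|\le4|H|a^2$. The density bound gives probability $O(|H|a^2e^{-a^2/64})$.

If $|a|\le2$, then on the remaining event $|HT|\le\frac32\sqrt t\le\frac34$. Hence $|T|\le4|A|$ and $|T+A|\le16|H|A^2$. The probability is $O(|H|A^2)=O(|aH|+t^2)$. ∎

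*Lemma 3:* Let $f,f'$ be indicator functions on the sphere, and let $\bar f_i$ denote the average of $f(\mathbf u_k)$ over class $i$. Then $\mathrm{Cov}(\bar f_i,\bar f'_j)=O(1/n)$. If $f$ and $f'$ differ from $I_{\{T\le-s\}}$ and $I_{\{T\le-t\}}$ on sets of measure $\vartheta$ and $\vartheta'$, then

$$\mathrm{Cov}(\bar f_i,\bar f'_j)=\Psi_{ij}(s,t)+O\big(n^{-3/2}+(\sqrt\vartheta+\sqrt{\vartheta'})/n\big).$$

*Proof:* Let $f_{[r]}$ be the spherical harmonic component of $f$ of degree $r$. For a uniformly rotated pair with inner product $\rho$, the Funk–Hecke formula and Laplace's integral for the Gegenbauer polynomials [17, Ch. 2] give

$$\mathrm{Cov}(f(\mathbf u),f'(\mathbf u'))=\sum_{r\ge1}P_r(\rho)\langle f_{[r]},f'_{[r]}\rangle,\qquad
P_r(\rho)=E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,\tau'\big)^r.$$

Here $\tau'$ is one coordinate of a uniform unit vector in $\mathbb R^{\nu-1}$.

For distinct training points, $\rho=O(1/n)$. We have $P_1(\rho)=\rho$ and $P_2(\rho)=(\nu\rho^2-1)/(\nu-1)=-1/\nu+O(n^{-2})$. The complex number inside the expectation has modulus at most one, so for all $r\ge3$,

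$$|P_r(\rho)|\le E(\rho^2+\tau'^2)^{3/2}\lesssim n^{-3/2}.$$

Summing over pairs of points, and using $\sum_r|\langle f_{[r]},f'_{[r]}\rangle|\le1$, we obtain

$$\mathrm{Cov}(\bar f_i,\bar f_j')=\frac{I_{\{i=j\}}}{n_i}\big[\mathrm{Cov}(f,f')-\langle f_{[1]},f'_{[1]}\rangle\big]-\frac{\langle f_{[2]},f'_{[2]}\rangle}\nu+O(n^{-3/2}).$$

The explicit part is a bilinear form of norm $O(1/n)$ on $L^2$. Replacing $f,f'$ by the two half-space indicators therefore costs $O((\sqrt\vartheta+\sqrt{\vartheta'})/n)$.

For $f=I_{\{T\le-s\}}$, the components $f_{[1]}$ and $f_{[2]}$ are the projections of $f$ on $T$ and $T^2-1$. The total variation bound and the Cauchy–Schwarz inequality give $E[Tf]=-\phi(s)+O(\nu^{-1/2})$ and $E[(T^2-1)f]=s\phi(s)+O(\nu^{-1/2})$. Since $ET^2=1$ and $\mathrm{Var}(T^2)=2+O(1/\nu)$, this yields (11). ∎

From now on $\|\cdot\|_r$ is the $L^r$ norm, and $\|\cdot\|=\|\cdot\|_{5/2}$.

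*Lemma 4:* Let $p,m\ge3$, and put $M=\mathbf e\cdot\mathbf z-\sqrt\eta\,(p-1)/R$ and $\varrho=\sqrt{(m-1)q/D}$. Then:

(a) $\|R-\sqrt D\|+\|D/R-\sqrt D\|\lesssim\sqrt\eta$, $\ \|\varrho^{\pm1}-1\|\lesssim\sqrt{\eta/D}+m^{-1/2}$, and $|J-\lambda/D|\lesssim p^{-1/2}$.

(b) $\|M\|+\|\mathbf v\cdot\mathbf z\|\lesssim1$, $\ EM=0$, $\ EM^2=1+J$, and $E(\mathbf v\cdot\mathbf z)^2=1-\frac{p-2}{p-1}J$.

(c) $\|\sqrt C-\sqrt\gamma\|\lesssim\nu^{-1/2}$, $\ \big\|\frac{1-B}\gamma-1\big\|\lesssim m^{-1/2}$, and $\big\|\frac B{1-\gamma}-1\big\|\lesssim p^{-1/2}$.

*Proof:* (a) $R$ is a $\sqrt\eta$-Lipschitz function of $\mathbf z$, and $ER^2=D+\eta$. Gaussian concentration gives $\|R-\sqrt D\|_r\lesssim\sqrt\eta$ for each fixed $r$.

Also $R^2/\eta\sim\chi^2_{p+2N}$, with $N$ Poisson of mean $\delta^2/(2\eta)$. For $k\ge3$ we have $E(\chi_k^2)^{-11/8}\lesssim k^{-11/8}$. Furthermore,

$$E(p+2N)^{-2}\le\min\Big(p^{-2},\,E\frac1{(N+1)(N+2)}\Big)\lesssim(\eta/D)^2.$$

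Hence $\|1/R\|_{11/4}\lesssim D^{-1/2}$. Hölder's inequality now bounds $D/R-\sqrt D=\sqrt D(\sqrt D-R)/R$.

The same argument gives $\|(\chi/\sqrt{m-1})^{\pm1}-1\|\lesssim m^{-1/2}$. The bounds on $\varrho=(R/\sqrt D)(\sqrt{m-1}/\chi)$ follow by independence. Finally, $J=\lambda ER^{-2}$ and $\eta/D\le1/(p-1)$, which gives the last bound.

(b) The variable $RM=\Delta\cdot\mathbf z+\sqrt\eta\,(|\mathbf z|^2-p+1)$ has $L^r$ norm $O(\sqrt D)$ for each fixed $r$. Hölder's inequality gives $\|M\|\lesssim1$. Conditioning on $\mathbf z$ gives $E(\mathbf v\cdot\mathbf z)^4\le3E|\mathbf z|^4/(p-1)^2\lesssim1$.

Apply Stein's identity $E[\mathbf z\cdot\mathbf g]=E[\operatorname{div}\mathbf g]$ to the fields $\mathbf e$, $\sqrt\eta\,\mathbf e/R$ and $(\mathbf e\cdot\mathbf z)\mathbf e$. For $p\ge3$ they are weakly differentiable with Gaussian-integrable derivatives. We obtain

$$E[\mathbf e\cdot\mathbf z]=E\frac{\sqrt\eta\,(p-1)}R,\qquad E\frac{\sqrt\eta\;\mathbf e\cdot\mathbf z}R=\frac{p-2}{p-1}J,\qquad E(\mathbf e\cdot\mathbf z)^2=1+(p-2)J.$$

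The stated moments follow, using $E(\mathbf v\cdot\mathbf z)^2=[p-E(\mathbf e\cdot\mathbf z)^2]/(p-1)$.

(c) A beta law with both parameters at least 1 is log-concave, so its centered $L^4$ norm is at most a universal multiple of its standard deviation. Now use $\mathrm{Var}\,B=2\gamma(1-\gamma)/(\nu+1)$, $\mathrm{Var}\,C\lesssim\gamma/\nu$, $|EC-\gamma|\lesssim1/\nu$, and $|\sqrt C-\sqrt\gamma|\le|C-\gamma|/\sqrt\gamma$. ∎

## APPENDIX B: PROOF OF THEOREM 1

*Step 1: Scales.* Put $\sigma^2=1/n+p/n^3+\delta^2/\nu$. From the definitions,

$$D/\nu\lesssim\sigma^2,\qquad |a_i|\le\tfrac12\sqrt{\gamma D},\qquad \zeta_i\lesssim\min\big(\sigma,\sqrt{\gamma D}/n\big).$$

We claim that

$$\sigma\lesssim\sqrt\omega\,(1+|a_i|),\qquad i=0,1. \tag{23}$$

If $\delta^2\le2\lambda$, then $\delta^2/\nu\lesssim1/n$. Otherwise $a_i^2\ge\gamma\delta^2/24$, so $\delta^2/\nu\lesssim a_i^2/m$. In both cases (23) follows.

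Since $|Q_{ij}|\lesssim\sigma^2$, the explicit terms of (6) are $O(\omega)$. The theorem is therefore trivial for $\omega>1$, and we assume $\omega\le1$.

*Step 2: Linearization.* Put

$$\ell_i=\lambda_i\sqrt{\gamma/D}+\zeta_i,\qquad \tilde c_i=\sqrt{c_i\nu/(\nu-1)}=1+O(1/n).$$

Equations (18) and (19) can be rewritten as

$$b_i=\sqrt C\Big(\frac R2-\frac{\lambda_i}R\Big)-\theta_i\sqrt\eta\,\big(\sqrt C\,M+\sqrt{1-C}\,\mathbf v\cdot\mathbf z\big)-\frac{(-1)^iZ}{\sqrt n}, \tag{24}$$

$$A_i=\tilde c_i\Big(\frac{\sqrt{\gamma D}}2\,\varrho\,\frac{1-B}\gamma-\frac{\ell_i}\varrho\,\frac B{1-\gamma}\Big).$$

Thus $E[A_i\mid\mathcal F]=\tilde c_i\bar A_i$, where

$$\bar A_i=\tfrac12\sqrt{\gamma D}\,\varrho-\ell_i/\varrho. \tag{25}$$

We have $\ell_i\lesssim\min(\sqrt{\gamma D},\sqrt\lambda)$ and, by Lemma 4, $\sqrt{\gamma D}\,\|\varrho^{\pm1}-1\|\lesssim\sigma$. Lemma 4 and independence then give

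$$\|b_i-a_i\|+\|\bar A_i-a_i\|+\|A_i/\tilde c_i-a_i\|\lesssim\sigma,\qquad
\|H_i\|\lesssim\sqrt{\frac D{m\nu}}+\frac1{n\sqrt D}.$$

In particular, $\|H_i\|\lesssim\sigma$ and $|a_i|\,\|H_i\|\lesssim D/\nu+1/n\lesssim\sigma^2$.

Apply (21), conditionally on $(q,B)$, to $(a_i,A_i,H_i)$, and average over $B$. Apply (20) to $(a_i,b_i,0)$. In both cases $\|t\|\lesssim\sqrt\omega$ by (23), and so

$$\|\min(t,t^2)\|_2\le\|t^{5/4}\|_2\lesssim\omega^{5/8}.$$

The other two terms in (21) have $L^2$ norm $O(\omega)$. Replacing $\tilde c_i$ by 1 costs $O(\phi(a_i)\|\bar A_i\|/n)=O(1/n)$. Hence, with errors $O(\omega^{5/8})$ in $L^2$,

$$E[\hat\epsilon_i^l\mid\mathcal F]\simeq\Phi(-a_i)-\phi(a_i)(\bar A_i-a_i),\qquad
\epsilon_i\simeq\Phi(-a_i)-\phi(a_i)(b_i-a_i). \tag{26}$$

The linear terms here have norm $O(\sqrt\omega)$.

By Lemma 3 and (22),

$$E\,\mathrm{Cov}(\hat\epsilon^l_i,\hat\epsilon^l_j\mid\mathcal F)=\Psi_{ij}(a_i,a_j)+O(\omega^{1/4}/n).$$

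The actual errors are $\mathcal F$-measurable. With $\Gamma_i=b_i-\bar A_i$, it follows that

$$E[(\hat\epsilon^l_i-\epsilon_i)(\hat\epsilon^l_j-\epsilon_j)]=\Psi_{ij}(a_i,a_j)+\phi(a_i)\phi(a_j)E[\Gamma_i\Gamma_j]+O(\omega^{9/8}). \tag{27}$$

*Step 3: The Wishart contribution.* Define

$$U=\sqrt C-\frac{m-1}{\chi\sqrt{\nu-1}},\qquad V=\sqrt C-\frac\chi{\sqrt{\nu-1}}.$$

Let $g=E\chi_{\nu+1}$, so that $g^2=\nu+\frac12+O(1/\nu)$. The gamma-function formulas for chi and beta moments give

$$E\frac{m-1}\chi=E\chi,\qquad E\sqrt C\cdot E\chi=\frac mg,\qquad E\chi^{-2}=\frac1{m-2},\qquad EC=\frac{m+1}{\nu+1}.$$

Since $E\chi=\sqrt m\,(1+O(1/m))$, we get $EU=EV=O((m\nu)^{-1/2})$. Moreover,

$$EV^2=\frac1{\nu+1}+m\Big(\frac1{\nu+1}-\frac1{g^2}\Big)+m\Big(\frac1g-\frac1{\sqrt{\nu-1}}\Big)^2,$$

$$E[UV]=EV^2-\frac1{\nu-1},\qquad EU^2=EV^2+\frac1{(m-2)(\nu-1)}.$$

Thus, up to errors $O(1/\nu)$,

$$\nu EU^2=\frac{m-1}{m-2}-\frac\gamma2,\qquad \nu E[UV]=-\frac\gamma2,\qquad \nu EV^2=1-\frac\gamma2. \tag{28}$$

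*Step 4: The second moments of $\Gamma_i$.* By (24) and (25),

$$\Gamma_i=\frac{RU}2-\frac{\lambda_iV}R-\theta_i\sqrt\eta\,\big(\sqrt C\,M+\sqrt{1-C}\,\mathbf v\cdot\mathbf z\big)-\frac{(-1)^iZ}{\sqrt n}+\frac{\zeta_i}\varrho.$$

By Lemma 4 and (28), this differs by $O(\sigma/\sqrt n)$ in $L^2$ from

$$\Big(\frac{\sqrt D}2U-\frac{\lambda_i}{\sqrt D}V+\zeta_i\Big)-\theta_i\sqrt{\eta\gamma}\,M-\theta_i\sqrt{\eta(1-C)}\,\mathbf v\cdot\mathbf z-\frac{(-1)^iZ}{\sqrt n}.$$

Products of different summands among these four have mean zero. Indeed, $M$ is centered and independent of $(U,V)$, $\mathbf v\cdot\mathbf z$ is centered given $(\mathbf z,C,\chi)$, and $Z$ is centered and independent of the rest.

Within the first summand, the cross terms with $\zeta_i$ have mean $O(\zeta_i\sqrt{D/(m\nu)})=O(\sigma^2/n)$. For the third summand, Lemma 4 and $1-\gamma=(p-1)/(\nu-1)$ give

$$E(1-C)\,E(\mathbf v\cdot\mathbf z)^2=(1-\gamma)(1-\lambda/D)+O(\nu^{-1/2}).$$

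Now use (28) and the identity $a_ia_j=\gamma\big(\frac D4-\frac{\lambda_i+\lambda_j}2+\frac{\lambda_i\lambda_j}D\big)$. Up to $O(\sigma^2/\sqrt n)$,

$$\begin{aligned}
E[\Gamma_i\Gamma_j]={}&\frac1\nu\Big(\frac D4\,\frac{m-1}{m-2}+\frac{\lambda_i\lambda_j}D-\frac{a_ia_j}2\Big)+\zeta_i\zeta_j\\
&+\eta\theta_i\theta_j\Big[\gamma(1+J)+(1-\gamma)\Big(1-\frac\lambda D\Big)\Big]+\frac{(-1)^{i+j}}n.
\end{aligned}$$

Finally,

$$\frac{\lambda_i\lambda_j}{\nu D}=\eta\theta_i\theta_j(1-\gamma)\frac\lambda D+O(n^{-2}),\qquad \eta\theta_i\theta_j+\frac{(-1)^{i+j}}n=\frac{I_{\{i=j\}}}{n_i}.$$

Therefore

$$E[\Gamma_i\Gamma_j]=Q_{ij}+\frac{I_{\{i=j\}}}{n_i}+\frac{a_ia_j}{2\nu}+O(\sigma^2/\sqrt n).$$

Insert this in (27). The two middle terms cancel the terms of $\Psi_{ij}$ that contain $\phi$. By (23), the error contributes $O(\omega/\sqrt n)$. This proves (6), and (8) follows from (2). ∎

## APPENDIX C: PROOF OF THEOREM 2

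Here $D$ is of order 1, $m\gtrsim n$, $\omega\lesssim1/n$ and $\zeta_i\lesssim1/n$. Let $\xi_1$ be the component of $\mathbf z$ along $\Delta$, or along any fixed axis if $\delta=0$. Put

$$\xi_2=\frac{|\mathbf z|^2-\xi_1^2-(p-1)}{\sqrt{2(p-1)}},\qquad \xi_3=\frac{\chi^2-m}{\sqrt{2m}},\qquad \xi_6=Z.$$

Let $\xi_4$ and $\xi_5$ be the standardized versions of $C$ and $\mathbf v\cdot\mathbf z$. If $\delta=0$, then $\mathbf v\cdot\mathbf z=0$ and $\xi_5$ is not needed. The coordinates of $\xi=(\xi_1,\dots,\xi_6)$ are centered and uncorrelated, with unit variance.

We have the exact identities

$$R^2-D=2\sqrt D\,\mathbf g_1\cdot\xi+\eta\xi_1^2,\qquad \sqrt\eta\,RM=\sqrt D\,\mathbf g_2\cdot\xi+\eta\xi_1^2.$$

Use $\sqrt x-\sqrt y=[x-y-(\sqrt x-\sqrt y)^2]/(2\sqrt y)$ and the moment bounds in the proof of Lemma 4. With $L^2$ errors $O(1/n)$,

$$R-\sqrt D\simeq\mathbf g_1\cdot\xi,\qquad \sqrt\eta\,M\simeq\mathbf g_2\cdot\xi,\qquad \sqrt D\,(\varrho^{\pm1}-1)\simeq\pm\mathbf g_3\cdot\xi,\qquad \sqrt C-\sqrt\gamma\simeq\sqrt{\frac{\gamma(1-\gamma)}{2m}}\,\xi_4.$$

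Also $E(\mathbf v\cdot\mathbf z)^2=\delta^2/D+O(n^{-1/2})$. Hence $\sqrt\eta\,\mathbf v\cdot\mathbf z=\delta\sqrt{\eta/D}\,\xi_5+O(n^{-3/4})$ in $L^2$.

Substitute these expansions in (24)–(26). For resubstitution, apply Lemma 2 with $a=\frac12\sqrt{D/\gamma}$, $A=\tilde c_ia\varrho$ and $H=0$; again $\|t\|\lesssim n^{-1/2}$. In all six cases,

$$E[X\mid\mathcal F]=\Phi(-t_X)-\phi(t_X)\,\mathbf w_X\cdot\xi+O(n^{-5/8})\quad\text{in }L^2.$$

This gives the means, and the covariances of the conditional means. Lemma 3 and (22) give $E\,\mathrm{Cov}(X,Y\mid\mathcal F)=\Psi_{XY}+O(n^{-5/4})$. Adding the two contributions proves (12). ∎

## APPENDIX D: PROOF OF THEOREM 3

In the balanced case, $a_0=a_1=a=\sqrt\gamma\,\delta^2/(2\sqrt D)$ and $\zeta_0=\zeta_1=\zeta$. Formula (8) reads

$$\mathrm{RMS}^2=\frac{\Phi(a)\Phi(-a)}n+\phi(a)^2\Big[\frac{\gamma J}n+\frac1\nu\Big(\frac D4\,\frac{m-1}{m-2}-a^2\Big)+\zeta^2\Big]+O(\omega^{9/8}). \tag{29}$$

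*Part (a).* For $\nu=\infty$, $\omega$ does not depend on $\delta$. As $\delta$ grows, $a$ increases while $J$ and $\zeta$ decrease. The explicit part of (29) is therefore largest at $\delta=0$. There $a=0$, $J=\frac{p-1}{p-2}$ and $\zeta^2=\frac{p-1}{n(n-2)^2}$, which gives (14).

*A uniform expansion for estimated covariance.* Let $\nu=n-2$, and put

$$y=1-\gamma=\frac{p-1}{n-3},\qquad x=\frac{n\delta^2}{4(n-3)}.$$

With $t$ as in (13),

$$\frac D4=\frac{n-3}n(x+y),\qquad a^2=\frac{n-3}n\,t^2,\qquad \frac\lambda D=\frac y{x+y}.$$

Since $x^2/(x+y)\ge x-y$, we also have

$$0\le x+y-t^2\le2y+\frac{yt^2}{1-y}. \tag{30}$$

Now $\omega\lesssim1/m$, $n\zeta^2\lesssim1/n$, and $n/m$ is of order $1/(1-y)$. By (30) and the Gaussian decay of $\phi$, (29) gives, uniformly in $\delta$,

$$n\,\mathrm{RMS}^2=\Phi(t)\Phi(-t)+\phi(t)^2\big[(1-y)J+x+y-t^2\big]+O\Big(\frac{m^{-1/8}}{1-y}\Big). \tag{31}$$

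*Part (c).* By Lemma 4, replacing $J$ by $y/(x+y)$ costs $O(p^{-1/2})$. The bracket in (31) then becomes

$$\frac{y(1+x)^2}{x+y}=1+\frac{(2y-1)x}{x+y}+\frac{yt^2}{1-y}, \tag{32}$$

so the explicit part is $F(x,y)$.

As $x$ ranges over $[0,\infty)$, so does $t$, and $\max_t t^2\phi(t)^2=1/(2\pi e)$. Hence

$$F^*(y)=\frac y{2\pi e(1-y)}+O(1).$$

Together with $F^*\ge1/4$, this shows that $F^*(y)\gtrsim1/(1-y)$. The errors in (31) are thus negligible relative to $F^*(y)$. This proves (16) and the assertion for $p/n\to1$.

If $y\le1/2$, then (32) is at most $1+t^2$. Since $e^{-t^2}(1+t^2)\le1$, we get $F(x,y)\le\frac14+\frac1{2\pi}=F(0,y)$. If $y>1/2$, then $\partial_xF(0,y)=(2y-1)/(2\pi y)>0$, so $F^*(y)>F(0,y)$.

*Part (b).* Here $y<1/2$. By passing to subsequences, it suffices to treat $p\to\infty$ and $p$ fixed. The first case follows from (c).

If $p$ is fixed, then $y\to0$, and (30) shows that $\phi(t)^2(x+y-t^2)\to0$ uniformly in $\delta$. Up to $o(1)$, what remains of (31) is $\Phi(t)\Phi(-t)+\phi(t)^2J$. This is largest at $\delta=0$, where it has the value in (15). ∎

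## APPENDIX E: PROOF OF THEOREM 4

In the balanced case, (19) is the same for both classes, so we drop the index. Let $L=E[\hat\epsilon^l\mid\mathcal F]=P(T+A+HT^2\le0\mid q)$. By Lemma 3,

$$\mathrm{RMS}[\hat\epsilon^l]=\|L-\epsilon\|_2+O(n^{-1/2}).$$

Introduce the random variables $a=\frac12\sqrt{\nu q}$ and $X=\beta/(4a)$. Then $aX=\beta/4=O(1/n)$, and

$$A=\sqrt c\,[a(1-B)-\nu XB],\qquad H=\sqrt c\,[aB/\nu-X(1-B)].$$

Let $p\le2$. By Lemma 1, $a=(R/2)\sqrt\nu/\chi$, and $b_i=\sqrt C\,R/2+O(n^{-1/2})$ in $L^2$. Both $\sqrt\nu/\chi$ and $\sqrt C$ are $1+O(n^{-1/2})$ in $L^2$. Applying (20) with center $R/2$ gives $\|\Phi(-a)-\epsilon\|_2\lesssim n^{-1/2}$. Thus, uniformly in $\delta$ and $\nu$,

$$\mathrm{RMS}[\hat\epsilon^l]=\|L-\Phi(-a)\|_2+O(n^{-1/2}). \tag{33}$$

The variable $q$ is stochastically increasing in $\delta$, so $X$ is stochastically largest at $\delta=0$. There

$$X^{-2}=n'\,\nu\chi_p^2/\chi_m^2,\qquad n'=4\eta/\beta^2=n+O(1),$$

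with independent chi-square variables.

*The case $p=1$.* Here $B=0$ and $1+4caX=c^2$. The concave quadratic $T+A+HT^2$ therefore has roots $-2\sqrt c\,a/(c+1)$ and $(c+1)/(2\sqrt c\,X)$. It follows that

$$L=\Phi(-a)+\Phi(-1/X)+O(1/n).$$

The quantity $E\,\Phi(-1/X)^2$ is largest at $\delta=0$. In that case $1/(X\sqrt{n'})$ is the absolute value of a Student variable with $\nu$ degrees of freedom. Its density at $u$ is $2\phi(0)+O(1/\nu+u^2)$. Hence

$$E\,\Phi(-1/X)^2\sim\frac{2\phi(0)}{\sqrt n}\int_0^\infty\Phi(-u)^2\,du=\frac{2\phi(0)}{\sqrt n}\cdot\frac{\sqrt2-1}{2\sqrt\pi}=\frac{2-\sqrt2}{2\pi\sqrt n}.$$

With (33), this proves the first assertion.

*The case $p=2$.* Now $EB=1/(\nu-1)$ and $EB^2\lesssim\nu^{-2}$. Apply (21), given $(q,B)$, with center $a$. We have

$$t\lesssim\frac1n+B+X(1+\nu B),\qquad \frac{|aH|}{(1+a)^2}\lesssim\frac1n,\qquad E[A\mid q]-a=-X+O\Big(\frac{a+X}n\Big).$$

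Averaging over $B$ gives $L-\Phi(-a)=\phi(a)X+O(X^2+1/n)$. Since $|\phi(a)-\phi(0)|X\lesssim aX\lesssim1/n$ and $|L-\Phi(-a)|\le1$,

$$L-\Phi(-a)=\phi(0)\min(X,1)+O\big(\min(X^2,1)+1/n\big). \tag{34}$$

The density of $\nu\chi^2_2/\chi^2_{\nu-1}$ is $\frac{\nu-1}{2\nu}(1+u/\nu)^{-(\nu+1)/2}$. It is at most $\frac12$ and equals $\frac12+O(1/\nu+u)$. So at $\delta=0$,

$$E\min(X^2,1)=\frac{\log n}{2n}+O(1/n),\qquad E\min(X^4,1)=O(1/n).$$

Both expectations are largest at $\delta=0$. Equations (33) and (34) now give $\kappa(n,2)^2\sim\phi(0)^2(\log n)/(2n)$, which is the second assertion.

*The case $p=n-3$, $\nu=n-2$, $\delta=0$.* Here $m=2$ and $\epsilon\equiv1/2$. By (19), the substitution

$$(q,B,T)\mapsto(\beta^2/q,\;1-B,\;-T)$$

reverses the sign of $T+A+HT^2$. Moreover, $1-B$ has the law that $B$ has when $p=2$. Thus $1-L$ is the function $L$ of the previous case, evaluated at

$$q'=\beta^2/q\sim(\beta^2/\eta)\,\chi^2_2/\chi^2_{\nu-1}.$$

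This is the null law of $q$ for $p=2$, with $\eta$ replaced by $\beta^2/\eta=\eta(1+O(1/n))$. Also $\|\Phi(-\frac12\sqrt{\nu q'})-\frac12\|_2\lesssim n^{-1/2}$. Hence (34) and the calculation following it give $\|L-\frac12\|_2^2\sim(\log n)/(4\pi n)$. ∎
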